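\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pit}{\pi_{\rm tar}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A Short Proof that Langevin Dynamics\\ is Not Robust to Score Function Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Chen, Sridharan and Wu showed that a score estimate can have exponentially
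small $L^p$ error and still keep Langevin dynamics, started at the training
samples, far from a Gaussian target for an exponentially long time. Their proof
uses Dudley's chaining bound, the Borell--TIS inequality, two further
concentration theorems and a union bound over time. We prove the same theorem,
for the same construction, from It\^o's formula, Markov's inequality and the
Gaussian integral. The dynamics are controlled by a one-line inequality for a
single Lyapunov function. All constants are explicit, and the same function
handles the Unadjusted Langevin Algorithm with a step size independent of the
dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Score-based samplers approach a target distribution $\pit$ on $\R^d$ by following
gradients of log-densities while injecting noise. Langevin dynamics is the most
basic of them, as it needs only the score $\nabla\log\pit$. In generative modeling
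this score is learned from data, and the learned estimate $\hat s$ is accurate
only on average over $\pit$.

\citet{cao} proved that such accuracy is not enough. Their main result (their
Theorem~7) takes $\pit=N(0,I_d)$ and alters the score in a small ball around each
of $n=\mathrm{poly}(d)$ samples, so that it points at that sample. The $L^p$ error
is $e^{-\Omega(d)}$. Yet Langevin dynamics started at the samples stays at Total
Variation (TV) distance $1-e^{-\Omega(d)}$ from $\pit$ up to time $e^{\Omega(d)}$.

\paragraph{Our focus:} The hard step is to show that the process remains in the
ball where it starts. The original proof, which is the only one we know of, passes
to an Ornstein--Uhlenbeck (OU) process and cuts time into exponentially many
intervals. It treats their endpoints by concentration of the Gaussian norm, and
their interiors by chaining over $[0,1]\times\mathcal S^{d-1}$ and the Borell--TIS
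inequality. This leads us to ask:
\begin{center}
\textbf{Main Question:} \emph{Can the lower bound be read directly from the drift,\\
without estimating the supremum of a Gaussian process?}
\end{center}
The following works are the closest to ours.
\begin{itemize}
\item The theorem and the construction are due to \citet{cao}. So is the choice of
the union of the balls as the set that separates the two distributions. Earlier,
\citet[Appendix~D]{lee} and \citet{yang} showed that an estimate accurate in $L^2$,
respectively $L^p$, can have a stationary distribution far from the target.
\item \citet{kv} and \citet{klv} proved positive results for data-based
initialization. These apply when the initial samples were not used to learn $\hat s$.
\item Bounding an exit probability by stopping a Lyapunov function is a classical
method of \citet{kushner}. Exponential Lyapunov functions were used for
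finite-time exit bounds by \citet{st}, and for moment bounds on Langevin dynamics
by \citet{rrt}. We claim no novelty for this method, nor for the Chernoff bounds in
Lemma~\ref{lem:mass}. Our contribution is the proof of the lower bound built from them.
\item \citet{kersting} give formulas and bounds for the \emph{mean} exit time of an
OU process from a ball. Here we need to know that an early exit is exponentially
unlikely, which a large mean alone does not imply.
\end{itemize}

\subsection{Main Results}
\textbf{The answer to the Main Question is yes.} We prove:
\begin{enumerate}
\item \textbf{Theorem~\ref{thm:main}, Subsection~\ref{sub:dbi}:} the main theorem of
\citet{cao} in full, with explicit bounds valid for all $d$ and $n$. The entire
proof consists of Section~\ref{sec:prelim} and Subsection~\ref{sub:proof}.
\item \textbf{Propositions~\ref{prop:ula} and~\ref{prop:normal},
Subsection~\ref{sub:further}:} two by-products. The first is the same bound in
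discrete time. The second is their lower bound for standard normal initialization.
\end{enumerate}

\paragraph{Significance of our results:} Two lemmas of a few lines each carry the
proof. Lemma~\ref{lem:escape} applies to the perturbed process itself and treats all
of $[0,T]$ at once. It replaces the auxiliary processes, the time grid, the covering
numbers, chaining and Borell--TIS (Theorems~14 and~15 and Lemmas~17, 18 and~20 of
\citealp{cao}). Lemma~\ref{lem:mass} uses the fact that the balls have too little
\emph{volume} to carry Gaussian mass, wherever they are centered. It replaces both
concentration theorems and the geometric estimate (their Lemmas~12, 13 and~19).

\section{Background and Notation}\label{sec:background}

\paragraph{Notation:} Throughout, $\|\cdot\|$ is the Euclidean norm, $A^C$ is the
complement of $A$, $\cL(X)$ is the law of $X$, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.
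The standard Brownian motion $(B_t)$ in $\R^d$ is independent of the initial point.

\paragraph{Langevin dynamics:} With a score estimate $\hat s$, Langevin dynamics is
the stochastic differential equation
\begin{equation}\label{eq:sde}
\dd X_t=\hat s(X_t)\,\dd t+\sqrt2\,\dd B_t .
\end{equation}
For Lipschitz $\hat s$ and square-integrable $X_0$ it has a unique strong solution,
with continuous paths \citep[Theorem~5.2.1]{oksendal}. For $F\in C^2(\R^d)$,
It\^o's formula \citep[Theorem~4.2.1]{oksendal} reads
\begin{equation}\label{eq:ito}
F(X_t)=F(X_0)+\int_0^t\big(\Delta F+\langle\hat s,\nabla F\rangle\big)(X_v)\,\dd v
+\sqrt2\int_0^t\langle\nabla F(X_v),\dd B_v\rangle .
\end{equation}

\paragraph{Discretization:} Given a step size $\eta>0$ and independent
$\xi_k\sim N(0,I_d)$, the Unadjusted Langevin Algorithm (ULA) is
\begin{equation}\label{eq:ula}
\hat X_{k+1}=\hat X_k+\eta\,\hat s(\hat X_k)+\sqrt{2\eta}\,\xi_k .
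\end{equation}

\section{Main Results}\label{sec:results}

\subsection{Data-based initialization}\label{sub:dbi}

We begin with the construction of \citet{cao}.

\begin{definition}[General Position]
Points $x_1,\dots,x_n\in\R^d$ are in \emph{general position} if their norms lie in
$[0.5\sqrt d,\,2\sqrt d]$ and their pairwise distances are at least $0.4\sqrt d$.
\end{definition}

For such points, let $U_i$ be the open ball of radius $0.16\sqrt d$ around $x_i$, and
let $U=\bigcup_iU_i$. The closed balls $\overline U_i$ are disjoint. Fix any
$H$-Lipschitz cutoff $w:\R^d\to[0,1]$ with $w(z)=1$ for $\|z\|\le0.15$ and $w(z)=0$
for $\|z\|\ge0.16$. For example, $16-100\|z\|$ clipped to $[0,1]$ has $H=100$. Define
\begin{equation}\label{eq:score}
\hat s(x)=-x+\sum_{i=1}^n w_i(x)\,g_i(x),\qquad
w_i(x)=w\Big(\frac{x-x_i}{\sqrt d}\Big),\qquad g_i(x)=x-\alpha(x-x_i).
\end{equation}
Thus $\hat s(x)$ equals $-x$ outside $U$, equals $-\alpha(x-x_i)$ within distance
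$0.15\sqrt d$ of $x_i$, and equals $-w_i(x)\,\alpha(x-x_i)-(1-w_i(x))\,x$ on the shell
in between.

\begin{theorem}[Data-Based Initialization]\label{thm:main}
Let $d,n\ge1$, $\alpha\ge500$ and $\pit=N(0,I_d)$. Independent samples
$x_1,\dots,x_n$ from $\pit$ are in general position with probability at least
$1-2n^2e^{-d/6}$. For any points in general position, let $\hat s$ be given by
\eqref{eq:score}, and let $X_t$ solve \eqref{eq:sde} with
$X_0\sim\frac1n\sum_i\delta_{x_i}$. Then:
\begin{enumerate}
\item Small $L^p$ error: for every $p\ge1$,
\[
\E_{x\sim\pit}\big[\|\hat s(x)-\nabla\log\pit(x)\|^p\big]^{1/p}
\le\alpha\sqrt d\,\big(ne^{-d}\big)^{1/p}.
\]
\item Far from $\pit$: for every $0\le T\le e^{d}$,
\[
\TV\big(\cL(X_T),\pit\big)\ge1-(n+\alpha+1)\,e^{-d}.
\]
\item Lipschitz estimate: $\hat s$ is $\alpha(1+H)$-Lipschitz.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
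For fixed $\alpha$ and $n=\mathrm{poly}(d)$, all three error terms are
$e^{-\Omega(d)}$ once $d$ is large. As in the original, the rate and the threshold in
item~1 depend on $p$. This gives every assertion of Theorem~7 of \citet{cao}.

Their constants lie in our range. They choose $\alpha$ so large that a
$N(0,\frac1{2\alpha}I_d)$ vector is unlikely to have norm above $0.03\sqrt d$, which
forces $\alpha>555$. Their horizon is $e^{cd/2}$ with $c\le1/16$. Smaller $\alpha$ are
treated in Remark~\ref{rem:alpha}.

Their printed cutoff subtracts the scalar $11$ from a vector, and their bump
function increases from $0$ to $1$. We read the cutoff so that $\hat s$ is continuous,
as their Lipschitz claim requires: $w(z)=1-\chi(100\|z\|-11)$, where $\chi$ rises
smoothly from $0$ at $4$ to $1$ at $5$. This $w$ is admissible above, with $H$
universal. The proofs of items~1 and~2 use only $0\le w_i\le1$ on the shells, so they
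do not depend on this reading.
\end{remark}

\paragraph{Proof ideas of Theorem~\ref{thm:main}:} The set $U$ has exponentially
small mass under $\pit$ because its volume is small. The score error vanishes off
$U$, which gives item~1. For item~2 it remains to keep the process inside $U$. Put
$u=\alpha\|x-x_i\|^2/4$. Near $x_i$, the drift of $e^u$ along the dynamics is
\[
\alpha\,(d/2-u)\,e^u\le\alpha e^{d/2}.
\]
To escape, $e^u$ must climb from $1$ to more than $e^{5d/2}$. At this rate it is
exponentially unlikely to do so by time $e^d$.

\subsection{Discretization and standard normal initialization}\label{sub:further}

The next two statements are not needed for Theorem~\ref{thm:main}. \citet{cao} reach
ULA by taking the step size small enough that ULA is TV-close to the diffusion.
The Lyapunov function makes this comparison unnecessary.

\begin{proposition}[Discretization]\label{prop:ula}
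In the setting of Theorem~\ref{thm:main}, run \eqref{eq:ula} from
$\hat X_0\sim\frac1n\sum_i\delta_{x_i}$ with any $0<\eta\le\frac1{2\alpha}$. Then
$\TV(\cL(\hat X_k),\pit)\ge1-(n+\alpha+1)e^{-d}$ whenever $k\eta\le e^d$.
\end{proposition}

We also recover their Theorem~1.

\begin{proposition}[Standard Normal Initialization]\label{prop:normal}
Let $\alpha\ge1$ and $\pit=N(\mu,I_d)$ with $\|\mu\|=7\sqrt d$. Let
$w:\R^d\to[0,1]$ be $H$-Lipschitz, with $w(z)=1$ for $\|z\|\le4$ and $w(z)=0$ for
$\|z\|\ge5$. Set
\[
\hat s(x)=-(x-\mu)+w(x/\sqrt d)\,g(x),\qquad g(x)=x-\mu-\alpha x .
\]
Then $\hat s$ is $\alpha(1+7H)$-Lipschitz, and its $L^p(\pit)$ error is at most
$7\alpha\sqrt d\,e^{-d/(2p)}$ for every $p\ge1$. The solution of \eqref{eq:sde} with
$X_0\sim N(0,I_d)$ satisfies $\TV(\cL(X_T),\pit)\ge1-(\alpha+3)e^{-d/2}$ for all
$0\le T\le e^d$.
\end{proposition}

\section{Conclusion}

The lower bound of \citet{cao} rests on two elementary facts. A ball of radius
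$0.16\sqrt d$ has exponentially small Gaussian mass, and a strong linear drift toward
its center holds the process inside for an exponentially long time. Both follow
from Markov's inequality applied to the exponential of a squared distance.

\section{Technical Preliminaries}\label{sec:prelim}

\begin{lemma}[Gaussian mass]\label{lem:mass}
Let $G\sim N(0,I_d)$. For every $z\in\R^d$ and $\rho>0$,
\[
\PP\big(\|G-z\|\le\rho\sqrt d\big)\le(\rho\sqrt e)^d,
\qquad
\PP\big(\|G\|\ge2\sqrt d\big)\le(\sqrt2/e)^d .
\]
\end{lemma}

\begin{proof}
The density of $G$ is at most $(2\pi)^{-d/2}$, and $e^{d/2-\|x-z\|^2/(2\rho^2)}\ge1$
when $\|x-z\|\le\rho\sqrt d$. So the first probability is at most
\[
(2\pi)^{-d/2}\int_{\R^d}e^{d/2-\|x-z\|^2/(2\rho^2)}\,\dd x=e^{d/2}\rho^d .
\]
By Markov's inequality, the second is at most
$e^{-d}\,\E\,e^{\|G\|^2/4}=e^{-d}\,2^{d/2}$.
\end{proof}

\begin{lemma}[Escape probability]\label{lem:escape}
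Let $\alpha,r>0$ and $z\in\R^d$, and suppose that $\hat s(x)=-\alpha(x-z)$ whenever
$\|x-z\|\le r$. Let $X_t$ solve \eqref{eq:sde} from a point $x_0$ with $\|x_0-z\|<r$,
and let $\tau=\inf\{t\ge0:\|X_t-z\|\ge r\}$. Then for every $T\ge0$,
\[
\PP(\tau\le T)\le\Big(e^{\alpha\|x_0-z\|^2/4}+\alpha Te^{d/2}\Big)\,e^{-\alpha r^2/4}.
\]
\end{lemma}

\begin{proof}
Let $u(x)=\alpha\|x-z\|^2/4$ and $F=e^u$. On the ball $\|x-z\|\le r$ we have
$\Delta u=\alpha d/2$, $\|\nabla u\|^2=\alpha u$ and
$\langle\hat s,\nabla u\rangle=-2\alpha u$. Since $d/2-u\le e^{d/2-u}$, on this ball
\begin{equation}\label{eq:key}
\Delta F+\langle\hat s,\nabla F\rangle=\alpha\,(d/2-u)\,e^u\le\alpha e^{d/2}.
\end{equation}
Apply \eqref{eq:ito} at time $T\wedge\tau$. Until then the process lies in the ball,
where $\nabla F$ is bounded, so the stochastic integral has mean zero. As $F\ge0$, and
$F(X_\tau)=e^{\alpha r^2/4}$ when $\tau\le T$,
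\[
e^{\alpha r^2/4}\,\PP(\tau\le T)\le\E\,F(X_{T\wedge\tau})\le F(x_0)+\alpha Te^{d/2}.
\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}

Since $0.16\sqrt e<1/e$, Lemma~\ref{lem:mass} gives
\begin{equation}\label{eq:mass}
\pit(U)\le ne^{-d}.
\end{equation}

\paragraph{Far from $\pit$:} Condition on $X_0=x_i$, and apply
Lemma~\ref{lem:escape} with $z=x_0=x_i$ and $r=0.15\sqrt d$. As $\alpha\ge500$, we have
$\alpha r^2/4\ge5d/2$. So for $T\le e^d$,
\[
\PP(X_T\notin U\mid X_0=x_i)\le\big(1+\alpha e^{3d/2}\big)e^{-5d/2}\le(1+\alpha)e^{-d}.
\]
Averaging over $i$ and using \eqref{eq:mass},
\[
\TV\big(\cL(X_T),\pit\big)\ge\PP(X_T\in U)-\pit(U)\ge1-(n+\alpha+1)e^{-d}.
\]

\paragraph{Small $L^p$ error:} The error $\hat s(x)+x$ vanishes on $U^C$ and equals
$w_i(x)g_i(x)$ on $\overline U_i$, where
\begin{equation}\label{eq:g}
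\|g_i(x)\|=\|x_i-(\alpha-1)(x-x_i)\|\le(2+0.16\alpha)\sqrt d\le\alpha\sqrt d .
\end{equation}
Its $L^p$ norm is therefore at most $\alpha\sqrt d\,\pit(U)^{1/p}$. Now use
\eqref{eq:mass}.

\paragraph{Lipschitz $\hat s$:} The function $g_i$ is $(\alpha-1)$-Lipschitz and $w_i$
is $(H/\sqrt d)$-Lipschitz. So by \eqref{eq:g}, for $x,y\in\overline U_i$,
\begin{align*}
\|\hat s(x)-\hat s(y)\|
&\le\|x-y\|+w_i(x)\,\|g_i(x)-g_i(y)\|+|w_i(x)-w_i(y)|\,\|g_i(y)\|\\
&\le\alpha(1+H)\,\|x-y\| .
\end{align*}
The same bound holds for $x,y\in U^C$, where $\hat s(x)=-x$. The spheres
$\partial U_i$ cut any segment into finitely many closed pieces, each contained in
some $\overline U_i$ or in $U^C$. Summing over the pieces gives the bound for all $x,y$.

\paragraph{General position:} This fails only if one of the events
\[
\|x_i\|<0.5\sqrt d,\qquad\|x_i\|>2\sqrt d,\qquad\|x_i-x_j\|<0.4\sqrt d\quad(i<j)
\]
occurs. There are $2n+\binom n2\le2n^2$ of them. By Lemma~\ref{lem:mass}, each has
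probability at most $(0.5\sqrt e)^d\le e^{-d/6}$; for the third kind, condition on
$x_j$ and take $z=x_j$. The proof of Theorem~\ref{thm:main} is complete. \qed

\begin{remark}[Smaller $\alpha$]\label{rem:alpha}
The value $500$ only makes the constants round. Suppose that
$\kappa=0.15\sqrt\alpha>1$, that is, $\alpha>400/9$. In the proof of
Lemma~\ref{lem:escape}, with $z=x_0=x_i$ and $r=0.15\sqrt d$, take instead
$u=(1-1/\kappa)\,\alpha\|x-z\|^2/2$. With $m=(\kappa-1)d/2$, the left side of
\eqref{eq:key} becomes $(2\alpha/\kappa)(m-u)e^u\le2\alpha e^m$, while $u=\kappa m$ on
the boundary of the ball. Hence
$\PP(\tau\le T)\le(1+2\alpha T)e^{-(\kappa-1)^2d/2}$. The other steps need only
$\alpha\ge3$. So for every fixed $\alpha>400/9$ and $n=\mathrm{poly}(d)$ the theorem
holds, with item~2 reading $\TV\ge1-e^{-\Omega(d)}$ for $T\le e^{(\kappa-1)^2d/4}$.
\end{remark}

\subsection{Proofs for Subsection~\ref{sub:further}}

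\begin{proof}[Proof of Proposition~\ref{prop:ula}]
Condition on $\hat X_0=x_i$. Put $F(x)=e^{\alpha\|x-x_i\|^2/4}$, $r=0.15\sqrt d$ and
$h=\alpha\eta\le\frac12$. Given $\hat X_j=x$ with $\|x-x_i\|<r$, the vector
$\hat X_{j+1}-x_i$ has law $N\big((1-h)(x-x_i),\,2\eta I_d\big)$. Completing the square,
\[
\E\big[F(\hat X_{j+1})\mid\hat X_j=x\big]=(1-h)^{-d/2}F(x)^{1-h}
\le(2^d)^h\,F(x)^{1-h}\le h2^d+F(x).
\]
Here we used $1-h\ge4^{-h}$ on $[0,\frac12]$, and then the weighted AM--GM inequality.
Let $\tau$ be the first $j$ with $\|\hat X_j-x_i\|\ge r$. Summing over the steps
before $k\wedge\tau$ gives $\E\,F(\hat X_{k\wedge\tau})\le1+kh2^d\le1+\alpha(2e)^d$.
Since $F(\hat X_\tau)\ge e^{\alpha r^2/4}\ge e^{2.8d}$ when $\tau\le k$, and
$2e<e^{1.8}$, we obtain $\PP(\tau\le k)\le(1+\alpha)e^{-d}$. Average over $i$ and use
\eqref{eq:mass} as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
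Now let $U=\{x:\|x\|<5\sqrt d\}$, which lies at distance $2\sqrt d$ from $\mu$. By
Lemma~\ref{lem:mass}, both $\pit(U)$ and $\PP(\|X_0\|\ge2\sqrt d)$ are at most
$(\sqrt2/e)^d\le e^{-d/2}$. On $\overline U$ we have
$\|g\|\le(5(\alpha-1)+7)\sqrt d\le7\alpha\sqrt d$. With this in place of \eqref{eq:g},
the $L^p$ and Lipschitz bounds follow as in Subsection~\ref{sub:proof}. For a starting
point of norm below $2\sqrt d$, Lemma~\ref{lem:escape} with $z=0$ and $r=4\sqrt d$ gives
\[
\PP(\tau\le e^d)\le\big(e^{\alpha d}+\alpha e^{3d/2}\big)e^{-4\alpha d}
\le(1+\alpha)e^{-d}.
\]
Therefore $\PP(X_T\in U)-\pit(U)\ge1-(\alpha+3)e^{-d/2}$ for all $T\le e^d$.
\end{proof}

\end{document}
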